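# Exact Orders of Risk for Systems with Scarce Faults

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Peled, Schewe, and Wang proposed $k$-resilience as a probability-free substitute for minimizing the likelihood of an error when faults are scarce. We ask which probability-free objective is exact. We consider finite, fully observable, turn-based systems whose transition probabilities have the order of integer powers of $\varepsilon$. They run for $\Theta(\varepsilon^{-T})$ steps, where $T\ge1$ is an integer. We show that, as $\varepsilon\to0$, the least achievable error probability is zero or $\Theta(\varepsilon^\rho)$, where $\rho$ is determined by non-stochastic parity games with $2T+1$ priorities. One memoryless controller attains this order, whereas a maximally resilient controller can miss it by an arbitrary power of $\varepsilon$. The number of priorities is optimal in the sense of the $\mu$-calculus alternation hierarchy, and $2T-1$ priorities are needed even in the original fault model. In that model, for missions comparable to the mean time between faults ($T=1$), we compute all exponents in near-linear expected time.

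## 1 Introduction

We study how to control a system so that rare faults are as unlikely as possible to cause an error. Huang, Peled, Schewe, and Wang [1] approach this problem without probabilities. They call a state $k$-resilient if a controller can recover from every burst of at most $k$ faults, arbitrarily often, and they maximize $k$. They prefer this to a Markovian model, which seems expensive to analyze, may require complicated controllers, and depends on probabilities that nobody knows.

This leaves open how much the abstraction loses, and whether the loss can be avoided. Suppose that a fault is possible with probability $\varepsilon$ in each round, and that a mission lasts about $\varepsilon^{-T}$ rounds. We look for a game without probabilities that yields the exact order of magnitude of the optimal error probability.

We construct such a game for all finite, fully observable, turn-based systems whose transition probabilities have the order of integer powers of $\varepsilon$. This covers faults of different rarity and repairs of random duration. For every integer $T\ge 1$ we obtain three results.

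- The optimal exponent is determined by parity games with $2T+1$ priorities. Their winning strategies provide a memoryless controller that is optimal up to a constant factor as $\varepsilon\to0$ (Theorem 3.2).
- No alternating parity automaton with fewer priorities can even tell whether the error probability tends to zero. In the model of [1], at least $2T-1$ priorities are needed (Theorem 3.8). Each order of magnitude of mission time thus costs one more pair of nested fixed points.
- In the model of [1] with $T=1$, all exponents can be computed in near-linear expected time (Theorem 3.10).

**Comparison.** The aircraft in [1] has a repair time of 36 seconds and ten hours between faults on average. If a repair takes one round, then $\varepsilon=10^{-3}$. A flight of twenty hours corresponds to $T=1$, and ten thousand hours of unattended operation correspond to $T=2$. For our running example with parameter $d=6$, the error probabilities are as follows.

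| controller | $T=1$ | $T=2$ | $T=3$ |
|---|---|---|---|
| tolerates the most faults overall | $\Omega(\varepsilon^2)$ | $\Omega(\varepsilon)$ | $\Omega(1)$ |
| tolerates the most dense faults | $\Omega(\varepsilon^2)$ | $\Omega(\varepsilon)$ | $\Omega(1)$ |
| from Theorem 3.2 | $O(\varepsilon^6)$ | $O(\varepsilon^5)$ | $O(\varepsilon^4)$ |

**Related Work.** Resilience has been developed further for dense errors [2], intermittent assumption violations [3], and $\omega$-regular objectives [4]. Stochastic variants constrain recovery [5] or measure how many disturbances break a strategy [6]. These works optimize other quantities than the order of the error probability.

For Markov chains without players, such orders are the subject of Freidlin–Wentzell theory [7]; see also [8]. Bonet and Pearl [9] study order-of-magnitude approximations of Markov decision processes.

Recent preprints, building on an algorithm of OpenAI, solve parity games and approximate the values of stochastic games in polynomial time [10, 11]. The latter algorithms are numerical and take concrete probabilities as input. We therefore do not claim polynomial time as the advance. Our contributions are the exact probability-free description, the matching lower bound, and the near-linear algorithm. The lower bound concerns definability, so it is unaffected by faster algorithms.

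Our game extends the gadget of Chatterjee, Jurdziński, and Henzinger [12] for almost-sure parity objectives. There, the priorities come from the objective. Here the objective is plain safety, and the priorities stand for time scales. We shift them by the rarity of each transition and charge for transitions that are too rare for the mission. Our lower bound borrows the idea of simulating priorities by rare events from Chatterjee and Fijalkow [13]. Our potential function uses the signatures of Emerson and Jutla [14], and a similar reweighting of the gaps between sorted states appears in [11, Section 4].

## 2 Preliminaries

A *transition system with failures* [1] is a tuple $\mathcal T=(S,\iota,\tau_c,\tau_u,F)$. It has a finite set $S$ of states, an initial state $\iota$, controlled transitions $\tau_c$, fault transitions $\tau_u$, and error states $F$, which are sinks. Every other state has a controlled successor, and controlled transitions do not enter $F$. We write $|\mathcal T|$ for the number of states and transitions.

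We use three operators from [1]:

- $\mathsf{frag}(B)$ is the set of states with a fault transition into $B$.
- $\mathsf{sfrch}_0(G)$ is the set of states with an infinite controlled path inside $G$.
- $\mathsf{cone}_L(G)$ consists of $G$ and the states from which a controlled path through $L$ leads to $G$.

Given $G$, put $L_0=S\setminus F$, $A_i=\mathsf{cone}_{L_i}(G)$, and $L_{i+1}=L_0\setminus\mathsf{frag}(S\setminus A_i)$. The *$k$-resilient* states form the greatest fixed point of $G\mapsto\mathsf{sfrch}_0(G\cap L_k)$. A $k$-resilient controller stays in this set as long as no fault occurs, and returns to it along the cones.

**Definition 2.1.** A *rare-event system* is a directed multigraph with a set $V$ of $n$ states and with $m$ edges. Each state is a *protagonist*, *antagonist*, *random*, or *error* state. The error states form a non-empty set $F$ and are exactly the states without outgoing edges.

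Each edge $e$ that leaves a random state has an *order* $c(e)\in\{0,1,2,\dots\}$. For some constant $0<p\le1$ and all small $\varepsilon>0$, its probability lies between $p\,\varepsilon^{c(e)}$ and $\varepsilon^{c(e)}/p$.

The protagonist (she) and the antagonist (he) choose the edges at their own states. They see the whole history and may randomize. The *risk* $\mathsf{risk}_\varepsilon(s,N)$ is the least bound that she can guarantee on the probability of reaching $F$ from $s$ within $N$ steps.

Asymptotic notation refers to $\varepsilon\to0$. Hidden constants may depend on the system, on $p$, and on the constants in $N=\Theta(\varepsilon^{-T})$, but not on the opponent's strategy.

We view $\mathcal T$ as a rare-event system as follows. Each $s\in S\setminus F$ becomes a random state. It leads with probability $1-\varepsilon$ to a protagonist state $s^c$, and with probability $\varepsilon$ to an antagonist state $s^u$. From $s^c$ she takes a controlled transition of $s$. From $s^u$ he takes a fault transition of $s$ or declines by moving to $s^c$. As in [1], she can never rely on a fault. A *round* takes two or three steps, so counting rounds changes $N$ only by a constant factor.

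**Running Example: Two Recovery Mechanisms.** Let $d\ge2$. The initial state $\iota$ has no faults and has controlled transitions to $x_1$ and $z_0$.

- For $1\le i\le d$, there are faults $x_i\to y_i\to x_{i+1}$, where $x_{d+1}$ is an error state. The controlled transitions are $x_i\to x_i$ and $y_i\to x_1$.
- For $0\le i\le 2d$, there is a fault $z_i\to z_{i+1}$, where $z_{2d+1}$ is an error state. The states $z_0,z_1,z_2$ have a controlled transition to $z_0$, and $z_3,\dots,z_{2d}$ have a controlled self-loop.

Resilience always bounds the risk from above, but the example shows that it can select the wrong controller.

**Lemma 2.2.** *Let $T\ge1$ and $N=\Theta(\varepsilon^{-T})$.*

1. *A $k$-resilient state has risk $O(\varepsilon^{k+1-T})$.*
2. *In the running example, $\iota$ has risk $O(\varepsilon^{d+1-T})$. Against a controller that maximizes the resilience level, or the overall number of tolerated faults, the antagonist causes an error with probability $\Omega(\varepsilon^{\max(0,3-T)})$.*

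**Proof:** (1) A fault from the fixed point leads to $A_{k-1}$, and a fault on the way back from $A_i$ leads to $A_{i-1}$ if $i\geq1$. An error therefore needs $k+1$ faults, each within $|S|$ rounds of the previous one. This has probability at most $N|S|^k\varepsilon^{k+1}$.

(2) In the $x$-branch, an error needs consecutive faults $x_1\to y_1\to x_2$, and then a fault in each of the next $d-1$ rounds spent in a $y$-state. This has probability at most $N\varepsilon^{d+1}$.

In the $z$-branch, the first half of the mission offers three consecutive faults with probability $\Omega(\min(1,N\varepsilon^3))$. The second half offers $2d$ faults with probability $\Omega(1)$. Together they cause an error. By (1) with $T=1$, this also shows that $z_0$ is not 3-resilient.

The set $\{\iota,z_0\}$ is a fixed point for $k=2$. If $x_i$ were 2-resilient, we would have $y_i\in A_1\subseteq L_1$ and hence $x_{i+1}\in A_0$. As no controlled transition leads away from $x_{i+1}$, it would be 2-resilient as well. By induction, so would the error state. Maximizing resilience thus selects $z_0$. So does counting faults, since the two branches fail after $2d$ and $2d+1$ faults. $\square$

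## 3 Risk Exponents

Fix a rare-event system and an integer $T\ge1$. We define games $\mathcal P_0,\mathcal P_1,\dots$ that have no random moves. The set of states from which the antagonist wins $\mathcal P_r$ is $Z_r$, and $Z_r=\emptyset$ for $r<0$.

**Construction 3.1.** The game $\mathcal P_r$ is played on $V$ by the following rules.

- At an error state, the antagonist wins.
- At a protagonist or antagonist state, the owner chooses an edge. It is taken with priority $0$.
- At a random state, the antagonist *bids* a number $j\in\{0,\dots,T\}$. This gives each outgoing edge $e$ the *level* $\ell=j+c(e)$. The protagonist has two options.
  - She *objects* by choosing an edge of level $\ell<T$. It is taken with priority $2\ell+1$.
  - She *accepts*, and he chooses an edge, say with target $t$. If its level satisfies $\ell\le T$, it is taken with priority $2\ell$. Otherwise the play ends, and he wins if and only if $t\in Z_{r-(\ell-T)}$.

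She wins an infinite play if the highest priority that occurs infinitely often is even. By induction, $Z_r\subseteq Z_{r+1}$. The *risk exponent* of $s$ is
$$\rho_T(s)=\min\{r\mid s\in Z_r\},$$
or $\infty$ if there is no such $r$.

**Explanation.** Intuitively, the bid $j$ claims that the state is visited about $\varepsilon^{j-T}$ times during the mission. An edge of level $\ell$ is then taken about $\varepsilon^{\ell-T}$ times. The antagonist cannot hope to avoid an edge of level below $T$, and he can use an edge of level up to $T$ for free. A higher level costs him $\ell-T$ orders of magnitude out of his budget $r$. The parity condition checks that his claims are consistent around cycles.

For instance, take a random state with a self-loop of order $0$ and an edge of order $c$ into $F$. If he bids $0$, she loses by objecting forever. If she accepts, he pays $\max(0,c-T)$, which is the correct exponent.

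**Theorem 3.2.** *For every rare-event system, integer $T\ge1$, mission length $N=\Theta(\varepsilon^{-T})$, and state $s$,*
$$\mathsf{risk}_\varepsilon(s,N)=\Theta\big(\varepsilon^{\rho_T(s)}\big),$$
*where $\varepsilon^\infty=0$. One deterministic memoryless controller attains this bound from all states. It depends only on the graph, the orders, and $T$.*

### 3.1 From Winning Strategies to Probabilities

We write $\rho$ for $\rho_T$, and $X_0,X_1,\dots$ for a random play. In a parity game, each player has a memoryless strategy that wins on his or her whole winning region [14]. The next lemma turns such a strategy into a potential function. We use it for both players.

**Lemma 3.3.** *Let $H$ be a finite multigraph with at most $n$ vertices. Each edge has a level in $\{0,\dots,T\}$ and is either* forward *or* free. *Suppose that every closed walk with a forward edge of level $\ell$ has a free edge of level at least $\ell$.*

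*Then, for all $0<\eta\le\frac12$ and $0<\varepsilon\le1$, there are functions $\Phi$ and $w$ on the vertices with*
$$\eta^n\le\Phi(s)\le2w(s)\le 2\eta$$
*such that every edge $(s,t)$ of level $\ell$ satisfies*
$$\Phi(t)-\Phi(s)\ \ge\ \begin{cases}\eta^{-1}w(s)\,\varepsilon^{T-\ell}&\text{if it is forward,}\\ -2\,w(s)\,\varepsilon^{T-\ell}&\text{if it is free.}\end{cases}$$

**Proof:** Let $\xi_i(s)$ be the largest number of forward edges of level $i$ on a walk from $s$ that has no free edge of level at least $i$. Such a walk cannot repeat a forward edge of level $i$, so $\xi_i(s)$ is finite. Along a forward edge of level $\ell$, no $\xi_i$ increases and $\xi_\ell$ strictly decreases. Along a free edge of level $\ell$, no $\xi_i$ with $i>\ell$ increases.

List the vertices as $s_1,\dots,s_{n'}$ in non-decreasing lexicographic order of $(\xi_T,\dots,\xi_0)$. For $h<n'$, let $\gamma_h$ be the highest index at which $s_h$ and $s_{h+1}$ differ, or $0$ if they agree. Put $\gamma_{n'}=T$ and
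$$w(s_h)=\eta^h,\qquad\Phi(s_h)=\sum_{i=h}^{n'}\eta^i\,\varepsilon^{T-\gamma_i}.$$
The bounds on $\Phi$ are immediate.

A forward edge $(s_h,s_{h'})$ of level $\ell$ has $h'<h$. Its ends differ in $\xi_\ell$, so $\gamma_i\ge\ell$ for some $h'\le i<h$. This term alone contributes at least $\eta^{h-1}\varepsilon^{T-\ell}$.

A free edge $(s_h,s_{h'})$ of level $\ell$ lowers $\Phi$ only if $h'>h$. In that case its ends agree in all coordinates above $\ell$, and so do all vertices between them. The loss is thus at most $\sum_{i\ge h}\eta^i\varepsilon^{T-\ell}\le2\eta^h\varepsilon^{T-\ell}$. $\square$

The levels are chosen so that, under a bid $j$, every outgoing edge $e$ satisfies
$$\varepsilon^{c(e)}\cdot\varepsilon^{T-\ell}=\varepsilon^{T-j}.\tag{1}$$
The bounds of Lemma 3.3, weighted by the probabilities of the edges, therefore all have the same order. For small $\eta$, one forward edge outweighs all the others.

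**Lemma 3.4.** *For all $r\geq 0$, $s\in Z_r$, and $a>0$, the antagonist can force an error from $s$ within $a\varepsilon^{-T}$ steps with probability $\Omega(\varepsilon^r)$.*

**Proof:** We use induction on $r$. Let $A=F\cup Z_{r-1}$. The claim holds on $A$, so it remains to treat $Z_r\setminus A$.

Fix a memoryless strategy with which he wins $\mathcal P_r$ on $Z_r$. Let $H$ be the graph on $Z_r$ of all moves that this strategy permits and that do not end the play by exceeding level $T$. A move of priority $2\ell$ is a forward edge of level $\ell$, and a move of priority $2\ell+1$ is a free edge of level $\ell$. The highest priority on every closed walk is odd, so Lemma 3.3 applies. Take $\eta\le p^2/(8m)$ and $\varepsilon\le\frac12$, and put
$$\Psi(t)=\begin{cases}\varepsilon^{\rho(t)-r}&t\in A,\\ \Phi(t)&t\in Z_r\setminus A,\\0&t\notin Z_r.\end{cases}$$
Then $\Psi\ge\Phi$ on $Z_r$. In the rare-event system, he follows the strategy at his own states.

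Consider a random state $s\in Z_r\setminus A$ with bid $j$. Let $(s,t)$ be the edge he chooses if she accepts, and let $\ell$ be its level. This edge raises $\Psi$ by at least $\frac1{2\eta}w(s)\varepsilon^{T-\ell}$. For $\ell\le T$, this holds because the edge is forward. For $\ell>T$, we have $t\in Z_{r-(\ell-T)}$, so $\Psi(t)\ge\varepsilon^{T-\ell}\ge2$, while $\Psi(s)\le1$ and $w(s)\le\eta$.

Any other edge, of level $\ell'$, lowers $\Psi$ by at most $2w(s)\varepsilon^{T-\ell'}$. For $\ell'<T$, she could object with it, so it is a free edge of $H$. For $\ell'\ge T$, we use $\Psi\ge0$ and $\Psi(s)\le2w(s)$.

By (1), the expected change of $\Psi$ is at least
$$\Big(\frac p{2\eta}-\frac{2m}p\Big)w(s)\,\varepsilon^{T-j}\ \ge\ K\varepsilon^T\Psi(s),\qquad\text{where }K=\frac p{8\eta}.$$
The bound $K\varepsilon^T\Psi(s)$ also holds at the other states of $Z_r\setminus A$, where every possible move is a forward edge of level $0$.

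Let $N'=\lfloor a\varepsilon^{-T}/2\rfloor$. Let $\tau$ be the first time outside $Z_r\setminus A$, or $N'$ if that is earlier. Up to time $\tau$, the process $(1+K\varepsilon^T)^{-i}\Psi(X_i)$ is a submartingale against every protagonist. Hence
$$\eta^n\le\Psi(X_0)\le\mathbb E\big[\Psi(X_\tau);\,X_\tau\in A\big]+(1+K\varepsilon^T)^{-N'}.$$
The last term tends to $\exp(-ap/(16\eta))$. Fix $\eta$ so small that this limit is below $\eta^n/2$. For small $\varepsilon$, we obtain
$$\mathbb E\big[\varepsilon^{\rho(X_\tau)};\,X_\tau\in A\big]\ge\tfrac12\eta^n\varepsilon^r.$$
By induction, he forces an error from each $t\in A$ within another $a\varepsilon^{-T}/2$ steps with probability $\Omega(\varepsilon^{\rho(t)})$. The claim follows. $\square$

For $r\ge1$, fix a memoryless strategy with which the protagonist wins $\mathcal P_{r-1}$ on $\{\rho\ge r\}$. Let $\sigma_r$ denote its choices at protagonist states.

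**Lemma 3.5.** *Suppose that she follows $\sigma_r$ from a state of $R=\{\rho\ge r\}$, and let $\tau$ be the first time outside $R$. Against every antagonist and for every $N$,*
$$\mathbb E\big[\varepsilon^{\rho(X_\tau)};\,\tau\le N\big]\le(2m/p^2)^n\,(1+N\varepsilon^T)\,\varepsilon^r.$$

**Proof:** For a random state $s\in R$, let $g=g(s)$ be the least bid that she accepts. It exists because she cannot object to the bid $T$. We give each edge $e$ from $s$ the level $\ell=g+c(e)$. Let $H$ be the graph on $R$ with the following edges.

- The moves that her strategy permits at non-random states are free edges of level $0$.
- At a random state, each edge of level $\ell\le T$ is a free edge. He can play it with priority $2\ell$ by bidding $g$.
- If $g\ge1$, her objection to the bid $g-1$ is also a forward edge. Its level $\ell$ is at most $T$, and it is played with priority $2\ell-1$.

He can repeat any closed walk of $H$ forever against her strategy, so its highest priority is even. Thus Lemma 3.3 applies. Take $\eta=p^2/(2m)$, and put
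$$U(t)=\begin{cases}1-\Phi(t)&t\in R,\\ \eta^n\varepsilon^{\rho(t)-r}&t\notin R.\end{cases}$$
This function is non-negative.

Every edge $(s,t)$ of level $\ell$ from a random state $s\in R$ raises $U$ by at most $2w(s)\varepsilon^{T-\ell}$. There are three cases.

- If $\ell\le T$, the edge is free.
- If $\ell>T$ and $t\in R$, the rise is at most $\Phi(s)\le2w(s)$.
- If $\ell>T$ and $t\notin R$, she wins the play of $\mathcal P_{r-1}$ that ends with this edge. Hence $\rho(t)\ge r-(\ell-T)$, and $U(t)\le\eta^n\varepsilon^{T-\ell}\le2w(s)\varepsilon^{T-\ell}$.

By (1), these rises contribute at most $(2m/p)\,w(s)\varepsilon^{T-g}$ in expectation. If $g=0$, this is at most $\varepsilon^T$. If $g\ge1$, it is cancelled by the forward edge, which contributes a fall of at least $(p/\eta)\,w(s)\varepsilon^{T-g}$. At non-random states, $U$ rises by at most $2w(s)\varepsilon^T\le\varepsilon^T$.

Therefore $\mathbb E[U(X_{\min(\tau,N)})]\le1+N\varepsilon^T$, which gives the claim. $\square$

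**Proof of Theorem 3.2:** Lemma 3.4 gives the lower bound.

Let $0=r_0<\dots<r_b$ be the finite values of $\rho$. Choose $r^*$ greater than $r_b$ plus the largest order. The controller $\sigma$ follows $\sigma_{r_i}$ where $\rho=r_i\ge1$, follows $\sigma_{r^*}$ where $\rho=\infty$, and is arbitrary where $\rho=0$.

She accepts the bid $T$ in $\mathcal P_{r^*-1}$. Every edge $e=(s,t)$ from a random state with $\rho(s)=\infty$ therefore has $\rho(t)\ge r^*-c(e)>r_b$. So the set $\{\rho=\infty\}$ is never left under $\sigma$, and the risk there is $0$.

Let $u_i$ be the largest probability of an error within $N$ steps under $\sigma$, over all antagonists and all initial states with $\rho=r_i$. Let $C\ge1$ be a constant that bounds $(2m/p^2)^n(1+N\varepsilon^T)$, and put
$$M=\max_i\frac{u_i}{(2C)^i\varepsilon^{r_i}}.$$
For $i\ge1$, follow the play until it first leaves $\{\rho=r_i\}$. Until then, $\sigma$ agrees with $\sigma_{r_i}$, so Lemma 3.5 bounds the exits to smaller exponents. Adding the exits to larger exponents, we get
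$$u_i\le M(2C)^{i-1}\,C\varepsilon^{r_i}+M(2C)^b\varepsilon^{r_i+1}\le\tfrac34\,M(2C)^i\varepsilon^{r_i}$$
for small $\varepsilon$. The maximum that defines $M$ is thus attained at $i=0$, and $M=u_0=1$. $\square$

The same games handle missions without a time limit.

**Corollary 3.6.** *If all orders are at most $c$ and $T>nc$, then the optimal probability of ever reaching $F$ from $s$ is $\Theta(\varepsilon^{\rho_T(s)})$.*

**Proof:** Only the upper bound for finite $\rho_T(s)$ needs an argument. Against the memoryless controller $\sigma$, the antagonist has a deterministic memoryless best reply. In the resulting Markov chain, every state that can reach $F$ does so within $n$ steps with probability at least $(p\varepsilon^c)^n$. The first error thus occurs after step $\varepsilon^{-T}$ with probability at most $\exp(-\Omega(1/\varepsilon))$. $\square$

### 3.2 Complexity

The games $\mathcal P_r$ and $\mathcal P_{r-1}$ are identical unless $r=\rho_T(t)+\ell-T$ for an edge into some state $t$ and one of its at most $T+1$ levels $\ell>T$. In that case $\rho_T(t)<r$ is already known. We can therefore skip all other values of $r$, however large the orders are.

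**Corollary 3.7.** *All risk exponents and the controller of Theorem 3.2 can be found by solving at most $(T+1)m+1$ parity games of size $O(T(n+m))$ with priorities $0,\dots,2T$.* $\square$

With the parity algorithm of [10], this takes time polynomial in $T$ and in the size of the system, with orders written in binary.

One might hope for a simpler exact objective. For every $k$, resilience is one greatest fixed point around least fixed points, which corresponds to two priorities. We show that no bounded nesting suffices.

A property of states is *definable with $d$ priorities* if an alternating parity automaton on labeled graphs with $d$ priorities recognizes it. This corresponds to alternation depth $d$ in the modal $\mu$-calculus.

We use the theorem of Bradfield [15] and Arnold [16]: for parity games with priorities from a given interval of $d$ numbers, the winning region of Even is not definable with fewer than $d$ priorities. By the finite model property of the $\mu$-calculus [17], this remains true on finite games.

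**Theorem 3.8.** *Let $T\ge1$. On rare-event systems, the property $\rho_T>0$ is definable with $2T+1$ priorities, but not with fewer. On transition systems with failures, it is not definable with fewer than $2T-1$ priorities.*

**Proof:** The rules of $\mathcal P_0$ are local, and edges of order above $T$ are useless in it. It is therefore the acceptance game of an automaton with priorities $0,\dots,2T$.

For the lower bounds, take a finite parity game with vertex priorities in $\{0,\dots,2T\}$, and let the protagonist play Even. Replace each vertex by a gadget, after which its owner chooses a successor.

- Priority $2q$ becomes a *delay* of order $q$. This is a random state with a self-loop of order $0$ and an exit of order $q$.
- Priority $2q+1$ becomes a *lottery*. This is a random state with an exit of order $0$ and an edge of order $T-q$ into $F$.

If all priorities are at least $2$, so that $q\ge1$, we can use a transition system with failures instead.

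- A delay is a chain of $q$ faults to the exit, with controlled transitions back to its start.
- A lottery is a chain of $T-q$ faults into $F$, with controlled transitions to the exit.
- Even chooses by controlled transitions. Odd chooses by faults from a state with a controlled self-loop.

We claim that, in both versions, Even wins from a vertex if and only if $\rho_T>0$ at the entry of its gadget.

Suppose that Even wins, and let the protagonist follow a memoryless winning strategy. Between two visits to the same vertex of priority $2q+1$, a delay of order at least $q+1$ is completed. In $N=\Theta(\varepsilon^{-T})$ steps, the expected number of such completions is $O(N\varepsilon^{q+1})$. Each visit causes an error with probability $O(\varepsilon^{T-q})$. As $q<T$, the vertex contributes
$$O\big((1+N\varepsilon^{q+1})\,\varepsilon^{T-q}\big)=O(\varepsilon)$$
to the risk. By Theorem 3.2, $\rho_T>0$.

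Suppose that Odd wins. Let the antagonist follow a memoryless winning strategy and use every opportunity for a fault. A visit to priority $2q+1$ ends the play with probability $\Omega(\varepsilon^{T-q})$, so the expected number of such visits is $O(\varepsilon^{q-T})$. Between two visits to the same vertex of priority $2q$, some priority $2q'+1$ with $q'\ge q$ occurs. The same bound therefore holds for priority $2q$.

A visit to priority $2q$ or $2q+1$ takes $O(\varepsilon^{-q})$ steps in expectation. In the second version, this includes the $O(1/\varepsilon)$ steps for Odd's choice, because $q\ge1$. The expected time to an error is thus $O(\varepsilon^{-T})$. Markov's inequality and Theorem 3.2 give $\rho_T=0$.

For fixed $T$, each gadget has bounded size and depends only on the priority and owner of its vertex. An automaton for $\rho_T>0$ can hence be run on the parity game itself, by keeping the position inside the gadget in its finite control. This adds no priorities. The theorem of Bradfield and Arnold, for the intervals $\{0,\dots,2T\}$ and $\{2,\dots,2T\}$, completes the proof. $\square$

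### 3.3 Handling Short Missions

We return to a transition system with failures $\mathcal T$ and take $T=1$, as in the aircraft example. The exact exponents can then be expressed with the three operators of [1]. Put
$$R_r=\{s\in S\mid\rho_1(s)>r\},\qquad Q_r=S\setminus\big(F\cup\mathsf{frag}(S\setminus R_{r-1})\big),$$
so that $R_{-1}=S$.

**Lemma 3.9.** *For $r\ge0$, the set $R_r$ is the greatest fixed point of*
$$f_r(G)=\mathsf{cone}_{Q_r}\big(\mathsf{sfrch}_0(Q_r\setminus\mathsf{frag}(S\setminus G))\big).$$

**Proof:** We use induction on $r$. At a state $s\in S\setminus F$, the game $\mathcal P_r$ proceeds as follows.

- After the bid $1$, he moves to $s^c$ with priority $2$ or ends the play. In the latter case he wins exactly if $s^u\in Z_{r-1}$.
- After the bid $0$, she may move to $s^c$ with priority $1$. Otherwise he chooses between $s^c$ with priority $0$ and $s^u$ with priority $2$.

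The first rule gives $R_r\subseteq Q_r$. It also shows that her memoryless winning strategy assigns to each $s\in R_r$ a controlled successor in $R_r$. Following these successors leads to a cycle. She accepts the bid $0$ everywhere on this cycle, since he could otherwise repeat the cycle with highest priority $1$. All faults from the cycle therefore lead into $R_r$. Hence $R_r\subseteq f_r(R_r)$, and $R_r$ lies in the greatest fixed point.

Conversely, let $G$ be the greatest fixed point, and let $J=\mathsf{sfrch}_0(Q_r\setminus\mathsf{frag}(S\setminus G))$. We have $G\subseteq R_{r-1}$. This is trivial for $r=0$, and otherwise follows from $Q_r\subseteq Q_{r-1}$ and the induction hypothesis.

From $G$, she follows shortest paths through $Q_r$ to $J$ and objects to the bid $0$ on the way. Inside $J$, she accepts and stays in $J$. Faults are played only from $J$, so they lead back to $G$. If priority $2$ occurs only finitely often, the play eventually remains in $J$, and priority $1$ occurs only finitely often too. She thus wins all infinite plays.

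Suppose that he ends the play at $s^u$ for some $s\in G$. For $r=0$, he loses. For $r\ge1$, all fault successors of $s$ lie in $R_{r-1}$ because $s\in Q_r$, and $s^c$ has a successor in $G\subseteq R_{r-1}$. So $s^u\notin Z_{r-1}$, and he loses again. $\square$

To evaluate all these fixed points in one pass, we use a result of Bernstein, Probst, and Wulff-Nilsen [18, Theorem 1.1]. In a directed graph with $n$ vertices and $m$ edges, reachability from a fixed vertex can be maintained under edge deletions in total expected time $O(m\log^4n)$, with constant query time. The deletions may depend on the answers to earlier queries.

**Theorem 3.10.** *For a transition system with failures $\mathcal T$, the exponents $\rho_1(s)$ of all states can be computed in expected time $O(|\mathcal T|\log^4|\mathcal T|)$.*

**Proof:** We maintain sets $Q$ and $G$, both initially $S\setminus F$, and the set $J=\mathsf{sfrch}_0(Q\setminus\mathsf{frag}(S\setminus G))$. Error states receive exponent $0$.

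In phase $r=0,1,\dots$ we have $Q=Q_r$ and $G\supseteq R_r$. While $G$ contains a state outside $\mathsf{cone}_Q(J)$, we remove that state and give it exponent $r$. By Lemma 3.9, this ends with $G=R_r$. We then remove from $Q$ all states with a fault to a state of exponent $r$. If $Q$ does not change, no later phase removes anything, and the states left in $G$ have exponent $\infty$.

All three sets only shrink. We maintain $J$ in linear total time by counting, for each state, its controlled successors in $J$.

Consider the graph that has the controlled transitions leaving states of $Q$, and an edge from each state of $J$ to a new root. The set $\mathsf{cone}_Q(J)$ consists of the states that reach the root. This graph only loses edges, so [18] applies to its reverse.

When an edge $(u,v)$ is deleted, every state that is newly cut off from the root has a path to $u$ through such states. A backward search from $u$ therefore finds all of them. Each state is expanded at most once overall, so $O(|\mathcal T|)$ queries suffice. $\square$

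Given the exponents, the proof of Lemma 3.9 provides the controller in linear time per distinct exponent. For comparison, the construction of the $k$-resilient states in [1] takes time $O(k\cdot|S|\cdot|\mathcal T|)$.

## 4 Discussion

The abstraction of [1] has two attractive features: it needs no precise probabilities, and it yields memoryless control. Both can be kept while attaining the optimal order of the error probability. What has to be added is the length of the mission. A longer mission gives rare events more time scales on which to combine, and each time scale contributes a pair of priorities.

Our guarantees are asymptotic for a fixed system. The constants in our proofs grow at least exponentially with the number of states, so a concrete design still calls for a numerical evaluation of the controller. We have not implemented the algorithms. For the restricted model of [1] and general $T$, we have located the least number of priorities only between $2T-1$ and $2T+1$.
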